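# When Does Weak-to-strong Generalization Happen under Spurious Correlations? Exact Risks and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Dong and Lei (2025) proposed a regression model of weak-to-strong (W2S) generalization in which the labeled, unlabeled and test data have minority fractions $\eta_\ell,\eta_u,\eta_t$. We determine the teacher and student risks in this model up to relative error $O(n^{-1/2}+N^{-1/2})$, with $n$ labels and $N$ pseudolabels. The bound is uniform in all feature dimensions and extends to a broad class of dependent, non-Gaussian features. It corrects the earlier asymptotic formulas, which turn out to be leading-order approximations for a simplified model. The correction changes when W2S happens. With unlimited pseudolabels, every student is at least as good as its teacher if and only if $\eta_u=\eta_t$ or $\eta_\ell=\eta_u=1/2$, so matching $\eta_u$ to $\eta_\ell$ does not suffice. For well-separated groups, the risks have sharp transitions where the number of minority samples equals the dimension of the core feature.

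## 1 Introduction

A strong model fine-tuned on the predictions of a weaker one can outperform it (Burns et al., 2024). In applications, the teacher's labeled data and the student's unlabeled data may underrepresent a group, and to different degrees. Liu, Dong and Lei (2025), cited below as LDL, introduced a tractable model of this situation. Their main theorems give closed-form risks in the proportional limit. They conclude that W2S always happens when $\eta_u=\eta_\ell$ and pseudolabels are plentiful, and that the gain tends to decay with $(\eta_u-\eta_\ell)^2$.

The features in that model are Kronecker products of a long vector and a short one. Their norms do not concentrate, so different samples have different leverage even in the limit. Least squares then acts as if it discounted the samples of high leverage, which include those of a rare, well-separated group. We quantify this effect through both training stages.

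**Our contributions.**

- **Exact risks at finite sample sizes.** Theorems 1 and 2 give both risks with relative error $O(n^{-1/2}+N^{-1/2})$. They need no Gaussianity, no Kronecker structure and no independence between core and group features. In the LDL model they allow the group dimensions to grow, and they give the proportional limit for all admissible aspect ratios. Remark 1 compares this limit with the one stated by LDL.
- **A necessary and sufficient condition on the group fractions.** Theorem 3 finds all triples $(\eta_\ell,\eta_u,\eta_t)$ that guarantee a nonnegative W2S gain.
- **A phase diagram for well-separated groups.** Theorem 4 gives the order of both risks in every phase, including the critical ones. When both stages have enough minority samples, it gives a criterion for W2S that does not involve $\eta_\ell$.

### 1.1 Related Works

**W2S generalization.** Charikar et al. (2024) explain the W2S gain by a projection argument, which we use for the easy direction of Theorem 3. Dong et al. (2025) compute the student's variance for Gaussian features without distribution shift, and LDL build on their setting. Precise two-stage risks are also known for linear and ridge regression (Ildiz et al., 2025; Moniri and Hassani, 2025; Dang et al., 2026) and for random features (Wu et al., 2026). These analyses use scalar fixed points that depend on the features only through their covariances. They rely on concentration of quadratic forms, such as the Hanson–Wright-type assumption of Wu et al. The LDL features do not have this property.

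**Least squares with uneven leverage.** Mourtada (2022) expresses the risk of least squares through leverage scores and bounds inverse sample covariances under small-ball conditions. El Karoui (2018) treats elliptical designs by the leave-one-out method, which we also use. Our equation (1) is not new. Niu et al. (2025) obtain it for the inversion bias of row sampling, with at least of order $d\log d$ samples in dimension $d$, and Niu et al. (2026) study the related bias of subsampled least squares. We need sample sizes proportional to the dimension, and second moments for a student that cannot fit its teacher.

**Robust scatter.** Equation (1) also defines the multivariate $t$ scatter functional (Kent and Tyler, 1991). The location of the thresholds in Theorem 4 agrees with its breakdown point (Dümbgen and Tyler, 2005). We prove all the properties that we use.

## 2 An Exact Theory of W2S under Spurious Correlation

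**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the nuclear norm, and $\preceq$ for the positive semidefinite order. Expectations under the labeled, unlabeled and test laws are $\mathbb E_\ell,\mathbb E_u,\mathbb E_t$.

### 2.1 Problem Setup

**Definition 1 (Group model of LDL).** Under $\mathcal D(\eta)$, draw $g\sim\mathrm{Bernoulli}(\eta)$ and a group feature $\xi\sim\mathcal N(g\mu_\xi,\sigma_\xi^2I_p)$. Independently, draw a core feature $z\sim\mathcal N(0,I_{d_z})$ and noise $\epsilon\sim\mathcal N(0,\sigma_y^2)$. The label is $y=f_*+\epsilon$, where $f_*=z^\top\beta_*$.

Let $T\in\mathbb R^{p\times(p_T-1)}$ and $S\in\mathbb R^{p\times(p_S-1)}$ have orthonormal columns, with $2\le p_S\le p_T\le p$. The teacher and student features are
$$\phi_T=z\otimes w,\quad w=[1;T^\top\xi],\qquad \phi_S=z\otimes\psi,\quad \psi=[1;S^\top\xi].$$
Their dimensions are $d_T=p_Td_z$ and $d_S=p_Sd_z$. Put $\mu_T=T^\top\mu_\xi$, $\mu_S=S^\top\mu_\xi$ and $\Xi=T^\top S$. The three laws are $\mathcal D(\eta_\ell),\mathcal D(\eta_u),\mathcal D(\eta_t)$, with $\eta_\ell,\eta_u\in[0,\frac12]$ and $\eta_t\in[0,1]$.

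**W2S fine-tuning pipeline.** In supervised fine-tuning (SFT), the teacher $f_T$ is the least squares fit over $\phi_T$ to $n$ labeled samples. The student $f_S$ is the least squares fit over $\phi_S$ to $N$ independent samples labeled by $f_T$. The excess risk is $\mathbf{ER}(f)=\mathbb E_t(f-f_*)^2$. LDL also embed the features isometrically in larger spaces, which changes neither predictor.

Our finite-sample results hold for any features $\phi_T\in\mathbb R^{d_T}$, $\phi_S\in\mathbb R^{d_S}$ and any three laws satisfying the next assumption.

**Assumption 1 (Regular features).** There are $L\ge1$ and $0<\delta<\alpha\le1$ such that:

1. $y=f_*+\epsilon$, where $\epsilon$ is independent of the input, centered, and of variance $\sigma_y^2$. The target $f_*$ is linear in $\phi_T$ and also linear in $\phi_S$.
2. Every linear function $f$ of $(\phi_T,\phi_S)$ satisfies $\|f\|_{L^k(\mathcal D)}\le(Lk)^L\|f\|_{L^2(\mathcal D')}<\infty$, for all $k\ge2$ and all $\mathcal D,\mathcal D'$ among the three laws.
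3. For $v\neq0$ and $s>0$, we have $\Pr(|f|\le s\|f\|_{L^2})\le Ls^\alpha$. This holds for $f=v^\top\phi_T$ under the labeled law and for $f=v^\top\phi_S$ under the unlabeled law.
4. $d_T\le(\alpha-\delta)n$ and $d_S\le(\alpha-\delta)N$.

The regime studied by LDL is the following.

**Assumption 2 (Proportional limit).** In the group model, $d_z\to\infty$ with $d_z/n\to\gamma_z\in(0,1/p_T)$ and $d_z/N\to\nu_z\in(0,1/p_S)$. The noise level, the laws of $\xi$, and $T,S$ are fixed.

### 2.2 Teacher and Student Risks

One system of equations covers both settings.

**Definition 2 (Effective risks).** Given any pair of feature vectors $(w,\psi)$ and numbers $\gamma,\nu>0$, let the positive definite matrices $G,H$ solve
$$\mathbb E_\ell\Big[\frac{ww^\top}{1+w^\top Gw}\Big]=\gamma G^{-1},\qquad \mathbb E_u\Big[\frac{\psi\psi^\top}{1+\psi^\top H\psi}\Big]=\nu H^{-1}.\tag{1}$$
Set $a=(1+\psi^\top H\psi)^{-1}$, $B=\nu^{-1}H\,\mathbb E_u[a\psi w^\top]$ and $r=w-B^\top\psi$. Let $W$ solve the linear equation
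$$W=\nu^{-1}H\,\mathbb E_u\big[a^2\,(r^\top Gr+\psi^\top W\psi)\,\psi\psi^\top\big]H.\tag{2}$$
Define
$$R_T(w;\gamma)=\mathbb E_t[w^\top Gw],\qquad R_S(w,\psi;\gamma,\nu)=\underbrace{\mathbb E_t[\psi^\top BGB^\top\psi]}_{\text{inherited from the teacher}}+\underbrace{\mathbb E_t[\psi^\top W\psi]}_{\text{from finite }N}.$$

Here $B^\top\psi$ is the projection of $w$ onto the student's features with weight $a$, which is small on samples of high leverage. Existence and uniqueness of $G,H,W$ are part of the theorems below. In parts (a), $n_0$ and the implied constants depend only on $(L,\alpha,\delta)$.

**Theorem 1 (SFT of weak teacher).**

(a) Under Assumption 1, for $n\ge n_0$,
$$\mathbb E[\mathbf{ER}(f_T)]=\big(1+O(n^{-1/2})\big)\,\sigma_y^2\,R_T(\phi_T;1/n).$$

(b) Under Assumption 2, $\mathbb E[\mathbf{ER}(f_T)]\to\sigma_y^2R_T(w;\gamma_z)$.

**Theorem 2 (W2S fine-tuning of strong student).**

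(a) Under Assumption 1, for $n,N\ge n_0$,
$$\mathbb E[\mathbf{ER}(f_S)]=\big(1+O(n^{-1/2}+N^{-1/2})\big)\,\sigma_y^2\,R_S(\phi_T,\phi_S;1/n,1/N).$$

(b) Under Assumption 2, $\mathbb E[\mathbf{ER}(f_S)]\to\sigma_y^2R_S(w,\psi;\gamma_z,\nu_z)$.

In the group model, the finite-sample equations also reduce to matrices of sizes $p_T$ and $p_S$.

**Proposition 1 (The group model is regular).** Suppose $\|\mu_\xi\|/\sigma_\xi\le K$, $d_T\le(1-2\delta)n$ and $d_S\le(1-2\delta)N$. Then Assumption 1 holds with $\alpha=1-\delta$ and $L=L(K,\delta)$, for all $d_z,p,p_T,p_S$ and all group fractions. For $n,N\ge n_0$, the effective risks in parts (a) equal those of $(\sqrt\chi\,w,\sqrt\chi\,\psi;\,d_z/n,\,d_z/N)$, where $\chi=\|z\|^2/d_z$.

From now on, $R_T$ and $R_S$ denote the effective risks in parts (b).

**Remark 1 (Comparison with LDL, Theorems 1–3).** The limits stated by LDL are not exact in their model, for two reasons.

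(a) *The sample covariance does not concentrate in operator norm.* Multiplying (1) by $G$ and taking the trace gives $\mathbb E_\ell(1+w^\top Gw)^{-1}=1-p_T\gamma_z$. For $\eta_t=\eta_\ell$, strict Jensen's inequality yields
$$R_T>\frac{p_T\gamma_z}{1-p_T\gamma_z}>p_T\gamma_z.$$
The middle value is the risk for Gaussian features, and the last is the value stated by LDL. Taking $S=T$ shows the same discrepancy for the student. It arises in their Lemma 2, where the operator norm of a block matrix is bounded by the size of its individual blocks.

(b) *The group label contributes variance.* We have $\mathbb E\,\xi\xi^\top=\sigma_\xi^2I+\eta\mu_\xi\mu_\xi^\top$. LDL use $\eta^2$ in place of $\eta$, which corresponds to the single Gaussian $\xi\sim\mathcal N(\eta\mu_\xi,\sigma_\xi^2I)$.

(c) *Recovering their formula.* Our proofs apply unchanged to this single Gaussian model. Take $\sigma_\xi=1$. By symmetry, $w^\top Gw=c_0+c\|T^\top\xi-\eta_\ell\mu_T\|^2$, where
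$$c_0=\frac{\gamma_z}{1-p_T\gamma_z},\qquad \mathbb E\frac1{1+c_0+c\chi^2_{p_T-1}}=1-p_T\gamma_z.$$
Define $c_0',c'$ in the same way from $(p_S,\nu_z)$. The residual $r$ is now independent of $\psi$, so $W=c(p_T-1-\|\Xi\|_F^2)H$. Hence
$$\begin{aligned}R_S={}&c_0+c\big(\|\Xi\|_F^2+\|(\eta_u-\eta_\ell)\mu_T+(\eta_t-\eta_u)\Xi\mu_S\|^2\big)\\&+c\,(p_T-1-\|\Xi\|_F^2)\big[c_0'+c'\big(p_S-1+(\eta_t-\eta_u)^2\|\mu_S\|^2\big)\big].\end{aligned}$$
Substituting the leading-order values $c_0,c\approx\gamma_z$ and $c_0',c'\approx\nu_z$ gives exactly their Theorem 3.

## 3 When Does W2S Happen?

In this section we work in the limit of Assumption 2. W2S happens when the gain $\Delta=R_T-R_S$ is positive.

### 3.1 Which Group Fractions Are Safe?

Let $\Delta_0=\lim_{\nu_z\to0}\Delta$ be the gain with unlimited pseudolabels.

**Theorem 3 (Safe group fractions).** Fix $p_T\ge2$, $\gamma_z\in(0,1/p_T)$ and $(\eta_\ell,\eta_u,\eta_t)$. Then $\Delta_0\ge0$ for all choices of $p,p_S,T,S,\mu_\xi,\sigma_\xi$ if and only if
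$$\eta_u=\eta_t\qquad\text{or}\qquad\eta_\ell=\eta_u=\tfrac12.$$
In these cases $\Delta_0>0$ unless $\operatorname{range}(T)\subseteq\operatorname{range}(S)$.

The proof of necessity uses $p_S=p_T$. A much smaller student can also fail when $\eta_u=\eta_\ell$.

**Example 1 (Failure with matched fractions).** Take $p_S=2$, $\sigma_\xi=1$, $\mu_T=0$ and $\|\Xi\|_F^2=1/2$. The scalar $\mu_S$ is then unconstrained. By symmetry, $G=\operatorname{diag}(c_0,cI)$. As $\nu_z\to0$, the student's projection of $T^\top\xi$ becomes $\Xi(S^\top\xi-\eta_u\mu_S)/(1+\eta_u(1-\eta_u)\mu_S^2)$. Therefore
$$\Delta_0=c\Big[p_T-1-\frac12\cdot\frac{1+(\eta_t-2\eta_t\eta_u+\eta_u^2)\mu_S^2}{(1+\eta_u(1-\eta_u)\mu_S^2)^2}\Big].$$
For $\eta_\ell=\eta_u=0.005$, $\eta_t=1/2$ and $\mu_S^2=200$, the last term exceeds $12.5$. So W2S fails for every $p_T\le13$ and every admissible $\gamma_z$.

### 3.2 Well-separated Groups

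Now let $\lambda=1/\sigma_\xi\to\infty$, with all other parameters fixed. Define
$$e(\eta,\theta)=\begin{cases}0,&\eta>\theta,\\1,&\eta=\theta,\\2,&\eta<\theta,\end{cases}\qquad e_T=e(\eta_\ell,\gamma_z),\qquad e_S=e(\eta_u,\nu_z).$$
These exponents compare the minority sample counts $\eta_\ell n$ and $\eta_uN$ with $d_z$.

Put $\Lambda_S=\mathbb E_t[\psi^\top H\psi]$. By Theorem 1, this is the risk the student would have if its $N$ samples carried true labels with unit noise variance.

**Theorem 4 (Phase diagram).** Suppose $p_S<p_T$, $\mu_T\ne0$, $\mu_S\ne0$ and $\eta_t>0$. As $\lambda\to\infty$:

(a) $R_T\asymp\lambda^{e_T}$ and $R_S\asymp\lambda^{\max(e_T,e_S)}$.

(b) $R_S/R_T\to\infty$ if $e_S>e_T$, and $R_S/R_T\to1$ if $e_S<e_T$.

(c) If $\eta_\ell\ge\gamma_z$ and $\eta_u>\nu_z$, then
$$\Delta=\kappa\,(1-\Lambda_S)+O(1/\lambda).$$
Here $\gamma_z(p_T-p_S)\le\kappa=O(1)$, and $\kappa$ does not depend on $\eta_u,\eta_t,\nu_z$. If also $p_S=2$, then
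$$\Lambda_S\to\frac{\eta_t\,\nu_z}{\eta_u-\nu_z}+\frac{(1-\eta_t)\,\nu_z}{1-\eta_u-\nu_z}.\tag{3}$$

**Remark 2 (Choosing the unlabeled data).** Consider case (c) with $p_S=2$ and large $\lambda$.

- W2S happens if the limit in (3) is below $1$ and fails if it is above $1$. The gap $\eta_u-\eta_\ell$ plays no role.
- For $\eta_t\le1/2$, the limit in (3) is smallest at
$$\eta_u^\star=\nu_z+(1-2\nu_z)\frac{\sqrt{\eta_t}}{\sqrt{\eta_t}+\sqrt{1-\eta_t}}.$$
- For $(\eta_\ell,\eta_u,\eta_t)=(0.4,0.1,0.5)$ and $\Xi=0$, Remark 2(d) of LDL predicts failure at large separation for every $\nu_z$. By (3), W2S happens whenever $\nu_z\le0.06$.

## 4 Conclusions, Discussions, and Future Directions

Under group imbalance, the student inherits a leverage-weighted projection of its teacher's error. Apart from the fully balanced case, the only unlabeled fraction that is always safe is the test fraction. When groups are well separated and visible to both models, the student's risk stays bounded exactly when both $\eta_\ell>\gamma_z$ and $\eta_u>\nu_z$.

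Several questions remain. The constants in Proposition 1 depend on the group separation, so Theorem 4 takes $d_z\to\infty$ before $\lambda\to\infty$, and the finite-size critical window is open. We do not claim that the error rate in Theorems 1 and 2 is optimal. Our results concern regression and do not address the classification experiments of LDL.

## References

- Burns et al. (2024). Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. *ICML*.
- Charikar, Pabbaraju, Shiragur (2024). Quantifying the gain in weak-to-strong generalization. *NeurIPS*.
- Dang, Patil, Rinaldo (2026). Prediction-only distillation in linear and logistic regression. arXiv:2607.15450.
- Dong, Li, Li, Lee, Lei (2025). Discrepancies are virtue: Weak-to-strong generalization through lens of intrinsic dimension. arXiv:2502.05075.
- Dümbgen, Tyler (2005). On the breakdown properties of some multivariate M-functionals. *Scand. J. Statist.* 32.
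- El Karoui (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* 170.
- Ildiz, Gozeten, Taga, Mondelli, Oymak (2025). High-dimensional analysis of knowledge distillation: Weak-to-strong generalization and scaling laws. *ICLR*.
- Kent, Tyler (1991). Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* 19.
- Liu, Dong, Lei (2025). Does weak-to-strong generalization happen under spurious correlations? arXiv:2509.24005; *ICLR* 2026.
- Moniri, Hassani (2025). On the mechanisms of weak-to-strong generalization: A theoretical perspective. arXiv:2505.18346.
- Mourtada (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50.
- Niu, Garg, Dereziński, Liao (2026). Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955.
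- Niu, Liao, Ling, Mahoney (2025). Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583.
- Wu, Chen, Misiakiewicz, Mondelli (2026). Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691.

## Appendix A. Proofs for Section 2

The predictors and the effective risks are unchanged by invertible linear changes of either feature vector. We may therefore whiten each feature vector under its training law.

In Lemmas 1 and 2, $\phi_1,\dots,\phi_n\in\mathbb R^D$ are the whitened features of either stage, and $n$ is the sample size of that stage. We write $\rho=D/n$, $\phi=\phi_n$, and
$$Q=\Big(\sum_{i\le n}\phi_i\phi_i^\top\Big)^{-1},\qquad Q_-=\Big(\sum_{i<n}\phi_i\phi_i^\top\Big)^{-1},\qquad\hat a=\frac1{1+\phi^\top Q_-\phi}.$$

Constants $c,C>0$ depend only on $(L,\alpha,\delta)$. We write $X=O_*(s)$ if, for each $k$, $\|X\|_{L^k}\le C_ks$ for all $n\ge n_k$. Only finitely many $k$ are used. Such bounds multiply, by Hölder's inequality. Assumption 1 gives $\|\phi\|=O_*(\sqrt D)$. It also gives $v^\top\phi=O_*(s)$ whenever $v$ is independent of $\phi$ and $\|v\|=O_*(s)$.

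We use Burkholder's inequality in the form $\|\sum_iD_i\|_{L^k}\le C_k(\sum_i\|D_i\|_{L^k}^2)^{1/2}$, valid for $k\ge2$ and martingale differences $D_i$ in a Hilbert space.

### A.1 SFT of Weak Teacher

**Lemma 1 (Inverse Gram matrix).** For $n\ge n_0$, the equation
$$P^{-1}=\Psi(P):=n\,\mathbb E\Big[\frac{\phi\phi^\top}{1+\phi^\top P\phi}\Big]$$
has a unique positive definite solution, and $I/n\preceq P\preceq CI/n$. Uniformly over deterministic unit vectors $u,v$,
$$\|Q\|,\|Q_-\|=O_*(1/n),\qquad u^\top(Q_--P)v=O_*(n^{-3/2}),\qquad\|\mathbb EQ-P\|\le Cn^{-3/2}.$$

*Proof of Theorem 1(a).* The teacher's coefficient error $h_T$ satisfies $\mathbb E\,h_Th_T^\top=\sigma_y^2\,\mathbb EQ$. The matrix $P$ is the matrix $G$ of Definition 2 for $(\phi_T;1/n)$. Lemma 1 gives
$$(1-Cn^{-1/2})\,\sigma_y^2G\preceq\mathbb E\,h_Th_T^\top\preceq(1+Cn^{-1/2})\,\sigma_y^2G.\tag{4}$$
Take the trace against $\mathbb E_t\phi_T\phi_T^\top$. ∎

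*Proof of Lemma 1.*

**Smallest eigenvalue.** Let $m\in\{n-2,n-1,n\}$, $\beta=\alpha-\delta/2$ and $\tilde\phi=\phi/\max(1,\|\phi\|/\sqrt D)$. For unit $v$, the small-ball condition bounds $\mathbb E|v^\top\phi|^{-(\alpha-\delta/4)}$. Hölder's inequality then gives $\mathbb E|v^\top\tilde\phi|^{-\beta}\le C$.

Let $X$ have rows $\tilde\phi_i^\top/\sqrt m$ for $i\le m$, so that $\|X\|_F^2\le D$. The AM–GM inequality gives $\|Xv\|^m\ge\prod_i|v^\top\tilde\phi_i|$. By independence and Markov's inequality,
$$\Pr(\|Xv\|\le3s)\le C^ms^{\beta m}\qquad\text{for }\|v\|\ge\tfrac12.$$

Suppose $\|Xv_0\|\le s\le1/2$ for some unit $v_0$. If $U$ is uniform in the unit ball, then $\mathbb E_U\|XU\|^2\le1$. Hence $\|X(v_0+sU)\|\le3s$ with probability at least $3/4$ over $U$. The set
$$\{v:\tfrac12\le\|v\|\le2,\ \|Xv\|\le3s\}$$
thus has volume at least $\frac34s^D$, in units of the volume of the unit ball. By Fubini's theorem, its expected volume is at most $2^DC^ms^{\beta m}$.

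For large $n$ we have $\beta m-D\ge\delta n/4$, so $\Pr(s_{\min}(X)\le s)\le(Cs)^{\delta n/4}$. Since $\sum_{i\le m}\phi_i\phi_i^\top\succeq mX^\top X$, integrating this tail bound shows that the inverse Gram matrix has norm $O_*(1/n)$.

**Concentration.** Put $\bar P=\mathbb EQ_-$. Jensen's inequality and the previous step give $I/n\preceq\bar P\preceq CI/n$. Let $Q_{-,i}$ omit sample $i$ as well. By Sherman–Morrison,
$$|u^\top(Q_--Q_{-,i})v|\le|u^\top Q_{-,i}\phi_i|\,|v^\top Q_{-,i}\phi_i|=O_*(n^{-2}).$$
Since $Q_{-,i}$ does not depend on $\phi_i$, the $i$th Doob martingale difference of $u^\top Q_-v$ is $O_*(n^{-2})$. Burkholder's inequality gives
$$u^\top(Q_--\bar P)v=O_*(n^{-3/2}).\tag{5}$$
The same rank-one bound gives $\|\mathbb EQ-\bar P\|\le Cn^{-2}$.

**Approximate equation.** Let $\tau=\phi^\top\bar P\phi=O_*(1)$. Conditioning on $\phi$ in (5) gives $\hat a-(1+\tau)^{-1}=O_*(n^{-1/2})$. By exchangeability and Sherman–Morrison, $I=n\mathbb E[\hat a\phi\phi^\top Q_-]$. Consequently,
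$$|u^\top(I-\Psi(\bar P)\bar P)v|\le n\,\mathbb E\big[|\hat a-(1+\tau)^{-1}|\,|u^\top\phi|\,|\phi^\top Q_-v|\big]\le Cn^{-1/2}.$$
It follows that $\|\Psi(\bar P)-\bar P^{-1}\|\le C\sqrt n$.

**Existence and stability.** For any nonnegative $\tau'=O_*(1)$ and unit $v$, Cauchy–Schwarz gives
$$\mathbb E\frac{(v^\top\phi)^2}{(1+\tau')^2}\ge\frac1{\mathbb E[(v^\top\phi)^2(1+\tau')^2]}\ge c.\tag{6}$$
Thus, for $s\in[\frac12,2]$,
$$\frac{d}{ds}\big[s\Psi(s\bar P)\big]=n\,\mathbb E\frac{\phi\phi^\top}{(1+s\tau)^2}\succeq cnI.$$
Taking $s_\pm=1\pm C'n^{-1/2}$ with $C'$ large gives $s_-\Psi(s_-\bar P)\preceq\bar P^{-1}\preceq s_+\Psi(s_+\bar P)$.

The map $F(Z)=\Psi(Z)^{-1}$ is continuous and order preserving, so it maps the order interval $[s_-\bar P,s_+\bar P]$ into itself. Its iterates from $s_-\bar P$ increase to a fixed point $P$ with $\|P-\bar P\|\le Cn^{-3/2}$. Also $P\succeq I/n$, because $\Psi(P)\preceq nI$. All the stated estimates follow.

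**Uniqueness.** For $s>1$ we have the strict inequality $F(sP)\prec sF(P)$. Let $P'$ be another solution, and let $s$ be minimal with $P'\preceq sP$. If $s>1$, then $P'\preceq F(sP)\prec sP$, contradicting minimality. So $P'\preceq P$, and by symmetry $P'=P$. ∎

### A.2 W2S Fine-tuning of Strong Student

The teacher's error need not lie in the span of the student's features. We therefore need least squares with a misspecified response.

Let $a=(1+\phi^\top P\phi)^{-1}$ and $\mathcal L(Z)=nP\,\mathbb E[a^2(\phi^\top Z\phi)\phi\phi^\top]P$.

**Lemma 2 (Fitting a residual).** The operator $I-\mathcal L$ on symmetric matrices has an order-preserving inverse. Let $(\phi_i,r_i)$ be i.i.d. copies of $(\phi,r)$, where $r$ is scalar, $\mathbb E[a\phi r]=0$, and $\|r\|_{L^k}\le(Lk)^L\|r\|_{L^2}$ for $k\ge2$. Put
$$h=Q\sum_i\phi_ir_i,\qquad V_0=nP\,\mathbb E[a^2r^2\phi\phi^\top]P,\qquad V=(I-\mathcal L)^{-1}V_0.$$
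Then
$$\|\mathbb Eh\|\le C\sqrt{\rho/n}\,\|r\|_{L^2},\qquad\|\mathbb Ehh^\top-V\|_1\le\frac{C\rho}{\sqrt n}\|r\|_{L^2}^2,\qquad\operatorname{tr}V\ge c\rho\|r\|_{L^2}^2.$$

*Proof of Theorem 2(a).* Condition on $h_T$. Since $f_*$ is linear in $\phi_S$, the student's error is the least squares fit to
$$h_T^\top\phi_T=(Bh_T)^\top\phi_S+h_T^\top r,$$
with $B,r$ as in Definition 2. The residual $h_T^\top r$ is linear in $(\phi_T,\phi_S)$, and $\mathbb E_u[a\phi_Sr^\top]=0$. So Lemma 2 applies to it, with $P=H$ and sample size $N$. The student's coefficient error is $Bh_T+h$.

Let $A=\mathbb E_t\phi_S\phi_S^\top$. Assumption 1 gives $cI\preceq A\preceq CI$. Define
$$q(h_T)=(Bh_T)^\top A(Bh_T)+\operatorname{tr}(AV).$$
This is a positive semidefinite quadratic form in $h_T$. By Lemma 2 and the AM–GM inequality,
$$\big|\mathbb E[\mathbf{ER}(f_S)\mid h_T]-q(h_T)\big|\le\frac C{\sqrt N}\big(\|Bh_T\|^2+\rho\|h_T^\top r\|_{L^2}^2\big)\le\frac{C'}{\sqrt N}\,q(h_T).$$
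By (4), averaging $q(h_T)$ replaces $h_Th_T^\top$ by $\sigma_y^2G$, up to a factor $1+O(n^{-1/2})$. This replacement turns $V$ into $\sigma_y^2W$ and $q$ into $\sigma_y^2R_S(\phi_T,\phi_S;1/n,1/N)$. ∎

*Proof of Lemma 2.*

**Contraction.** We have $a^2\phi^\top P\phi=a-a^2$. For $Z\succeq0$, inequality (6) and $P^{-1}\preceq nI$ give
$$\operatorname{tr}(P^{-1}\mathcal LZ)=\operatorname{tr}(P^{-1}Z)-n\,\mathbb E[a^2\phi^\top Z\phi]\le(1-c)\operatorname{tr}(P^{-1}Z).\tag{7}$$
For general symmetric $Z$, split $P^{-1/2}ZP^{-1/2}$ into positive and negative parts. This shows that $\mathcal L$ contracts the norm $\|P^{-1/2}ZP^{-1/2}\|_1$. Hence $(I-\mathcal L)^{-1}=\sum_{j\ge0}\mathcal L^j$ preserves order. Its norm with respect to $\|\cdot\|_1$ is at most $C$, because $P$ has bounded condition number.

**A priori bounds.** Normalize $\|r\|_{L^2}=1$, and write $r=r_n$ and $h_-=Q_-\sum_{i<n}\phi_ir_i$. Since $1-a=O_*(\rho)$, testing against unit vectors gives
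$$\|\mathbb E\phi r\|=\|\mathbb E(1-a)\phi r\|\le C\rho.$$
The centered sum of the $\phi_ir_i$ has norm $O_*(\sqrt{nD})$ by Burkholder's inequality. Therefore $\|h\|,\|h_-\|=O_*(\sqrt\rho)$, and $\varepsilon:=r-\phi^\top h_-=O_*(1)$.

Sherman–Morrison gives
$$h=h_-+\hat a\varepsilon Q_-\phi,\qquad r-\phi^\top h=\hat a\varepsilon.\tag{8}$$
In particular $\|h-h_-\|=O_*(\sqrt{\rho/n})$. So it suffices to prove the first two estimates for $h_-$.

For deterministic $M$ with $\|M\|\le C$, conditioning on $\phi$ in Lemma 1 gives
$$\phi^\top(Q_--P)M\phi=O_*(\rho/\sqrt n),\qquad\hat a-a=O_*(\rho/\sqrt n).\tag{9}$$
The definition of $P$ and the condition $\mathbb E[a\phi r]=0$ give
$$\mathbb E[a\varepsilon\phi\mid h_-]=-(nP)^{-1}h_-.\tag{10}$$

**Mean.** The normal equations are $\sum_i(r_i-\phi_i^\top h)\phi_i=0$. By exchangeability and (8), $\mathbb E[\hat a\varepsilon\phi]=0$. Testing against unit vectors and using (9) and (10) gives $\|\mathbb Eh_-\|\le C\rho/\sqrt n$.

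**Second moment.** Fix a symmetric $A$ with $\|A\|\le1$. Put $M=nAP$ and $Z=\mathbb Eh_-h_-^\top$. Multiply the normal equations by $h^\top M$, then use exchangeability and (8):
$$0=\mathbb E[\hat a\varepsilon\,h_-^\top M\phi]+\mathbb E[\hat a^2\varepsilon^2\,\phi^\top Q_-M\phi].$$
Since $h_-^\top M\phi=O_*(1)$, equations (9) and (10) show that the first term is $-\operatorname{tr}(AZ)+O(\rho/\sqrt n)$. By (9), the second term is $n\mathbb E[a^2\varepsilon^2\phi^\top PAP\phi]+O(\rho/\sqrt n)$. Moreover,
$$\mathbb E[\varepsilon^2\mid\phi,r]=r^2+\phi^\top Z\phi-2r\,\phi^\top\mathbb Eh_-.$$
The last summand contributes $O(\rho/\sqrt n)$, by the bound on the mean. We obtain
$$|\operatorname{tr}A(Z-\mathcal LZ-V_0)|\le C\rho/\sqrt n.$$
Take the supremum over $A$ and apply $(I-\mathcal L)^{-1}$. This gives $\|Z-V\|_1\le C\rho/\sqrt n$.

**Lower bound.** We have $\operatorname{tr}V\ge\operatorname{tr}V_0\ge n^{-1}\sum_{j\le D}\mathbb E[a^2r^2\phi(j)^2]$, where $\phi(j)$ is the $j$th coordinate. The Paley–Zygmund inequality gives $\Pr(|r|\ge1/2)\ge c$. Also $\Pr(|\phi(j)|\le s)\le Ls^\alpha$ and $\Pr(a\le s)\le Cs$. Choosing $s$ to be a small constant shows that every summand is at least a positive constant. ∎

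### A.3 The Group Model

*Proof of Proposition 1.* Every linear function of the features has the form $f=z^\top\Theta[1;\xi/\sigma_\xi]$. Write $\Theta=[\theta_0,\Theta']$. Given $g$,
$$\mathbb E[f^2\mid g]=\|\theta_0+g\Theta'\mu_\xi/\sigma_\xi\|^2+\|\Theta'\|_F^2\asymp_K\|\Theta\|_F^2.$$
On each group, $f$ is a polynomial of degree at most two in Gaussian variables. Gaussian hypercontractivity gives $\|f\|_{L^k}\le(k-1)\|f\|_{L^2}$ there. This proves condition 2.

Given $\xi$, $f$ is a centered Gaussian with variance $\|\Theta[1;\xi/\sigma_\xi]\|^2$. On a fixed group, write this variance as $\sum_j\sigma_j^2Y_j^2$, where each $Y_j$ is Gaussian with $\mathbb EY_j^2=1$. Such variables have uniformly bounded densities on $[-\frac12,\frac12]$, so $\mathbb E|Y_j|^{-\alpha}\le C_\alpha$ for $\alpha<1$. Convexity of $s\mapsto s^{-\alpha/2}$ gives
$$\mathbb E[|f|^{-\alpha}\mid g]\le C_\alpha'\Big(\sum_j\sigma_j^2\Big)^{-\alpha/2}\le C_{\alpha,K}\|\Theta\|_F^{-\alpha}.$$
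Markov's inequality proves condition 3. Conditions 1 and 4 are immediate.

By uniqueness, the three solution matrices for $(\phi_T,\phi_S;1/n,1/N)$ commute with $O\otimes I$ for every orthogonal $O\in\mathbb R^{d_z\times d_z}$. So they have the forms $d_z^{-1}I\otimes G_{d_z}$, $d_z^{-1}I\otimes H_{d_z}$ and $d_z^{-1}I\otimes W_{d_z}$. Substituting these forms and using $\mathbb E[zz^\top\mid\chi]=\chi I$ gives (1) and (2) for $(\sqrt\chi w,\sqrt\chi\psi;d_z/n,d_z/N)$, with the same effective risks. ∎

*Proof of Theorems 1(b) and 2(b).* Lemma 1 gives, in the semidefinite order,
$$G_{d_z}\asymp\frac{d_z}n(\mathbb E_\ell ww^\top)^{-1},\qquad H_{d_z}\asymp\frac{d_z}N(\mathbb E_u\psi\psi^\top)^{-1}.\tag{11}$$
As $d_z\to\infty$, $\chi\to1$ in every $L^k$. So all subsequential limits of these matrices are positive definite solutions of (1) for $(w,\psi;\gamma_z,\nu_z)$. The uniqueness argument of Lemma 1 applies to these equations, so the matrices converge.

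The coefficients of (2) then converge as well. The limiting linear equation is invertible by the trace identity in (7). Hence $W_{d_z}\to W$, and parts (a) finish the proof. ∎

## Appendix B. Proofs for Section 3

Constants may now depend on the fixed model parameters, but not on the group separation.

### B.1 Scalar Form of the Fixed Point

After rotation and scaling, either $w$ or $\psi$ takes the form $(1,v,\zeta')\in\mathbb R^k$ with $v=gm+\zeta$. Here $(\zeta,\zeta')$ is standard Gaussian and independent of $g$. For the teacher,
$$(k,\theta,\eta,m)=(p_T,\gamma_z,\eta_\ell,\|\mu_T\|/\sigma_\xi),$$
and the student's parameters are analogous. Assume $m>0$, and let $\pi_0=1-\eta$ and $\pi_1=\eta$.

By uniqueness, the quadratic form in (1) is invariant under orthogonal transformations of $\zeta'$. Completing the square writes it as $\|U\|^2$, where
$$U=(\sqrt{c_0},\,Y,\,\sqrt{c_2}\,\zeta'),\qquad Y=b(v-v_0),\qquad b>0.$$
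We set $c_2=0$ if $k=2$. With $a=(1+\|U\|^2)^{-1}$, equation (1) becomes
$$\mathbb E[aUU^\top]=\theta I.\tag{12}$$
Put $s_0=bv_0$ and $s_1=b(m-v_0)$. Then $Y=-s_0+b\zeta$ on the majority group and $Y=s_1+b\zeta$ on the minority group. In particular,
$$\mathbb E_t\|U\|^2=c_0+b^2+(k-2)c_2+(1-\eta_t)s_0^2+\eta_ts_1^2.\tag{13}$$

**Lemma 3 (Dependence on the separation).**

(i) $c_0=\theta/(1-k\theta)$ and $b,c_2\le C$. If $k\ge3$, then $c_2\ge\theta$.

(ii) As $m\to0$, $v_0/m\to\eta$.

(iii) As $m\to\infty$, we have $s_0=O(1)$, $1+s_1^2\asymp m^{e(\eta,\theta)}$ and $b^2=O(m^{e(\eta,\theta)-2})$.

(iv) If $k=2$ and $\eta>\theta$, then $c_0+s_j^2\to\theta/(\pi_j-\theta)$ as $m\to\infty$, for $j=0,1$.

*Proof.* **Part (i).** The trace of (12) gives $\mathbb Ea=1-k\theta$. Its diagonal entries then give the value of $c_0$ and the bound $c_2\ge\theta$. The density of $v$ is at most $(2\pi)^{-1/2}$, so
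$$1-k\theta\le\mathbb E(1+Y^2)^{-1}\le\sqrt{\pi/2}\,/\,b.$$
The same argument bounds $c_2$.

**Part (ii).** Put $J=1+c_0+c_2\|\zeta'\|^2$, so that $a=1/(J+Y^2)$. Define
$$\varphi(x)=\mathbb E\frac{x}{J+x^2},\qquad\Gamma(s)=\mathbb E\varphi(s+b\zeta).$$
The function $\Gamma$ is odd, and $\Gamma(s)/s=\int_0^1\mathbb E\varphi'(xs+b\zeta)\,dx$ is jointly continuous in $(s,b,c_2)$.

This ratio is strictly positive, including at $s=0$. For $b=0$ this is clear. For $b>0$ it follows from
$$\Gamma(s)=\frac2{\sqrt{2\pi}\,b}\int_0^\infty\varphi(x)\,e^{-(x^2+s^2)/(2b^2)}\sinh(sx/b^2)\,dx.$$
Hence $\Gamma(s)/s\asymp1$ on compact parameter sets.

The equation $\mathbb E[aY]=0$ reads
$$(1-\eta)\Gamma(s_0)=\eta\,\Gamma(s_1).\tag{14}$$
Since $s_0+s_1=bm>0$, both $s_0$ and $s_1$ are nonnegative. As $m\to0$, both tend to zero. Uniform continuity of $\Gamma(s)/s$ gives $(1-\eta)s_0=\eta s_1(1+o(1))$. Thus $v_0/m=s_0/(s_0+s_1)\to\eta$.

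**Parts (iii) and (iv): the threshold.** Write $\mathbb E_j$ for expectation on group $j$. If $s_j\to\infty$ along a sequence, then $\mathbb E_j[aY^2]\to1$. Since $\mathbb E[aY^2]=\theta$, this forces $\pi_j\le\theta$. As $\pi_0\ge1/2>\theta$, $s_0$ is always bounded. Likewise, $s_1$ is bounded if $\eta>\theta$.

Conversely, suppose $s_1$ is bounded along a sequence $m\to\infty$. Then $b\to0$. For affine $f$, equation (12) gives
$$\mathbb E[af(v)(c_0+s_1Y)]=\theta f(m),\qquad\mathbb E[af(v)(c_0-s_0Y)]=\theta f(0),$$
as one checks on $f=1$ and $f=Y$. Take $f(v)=v/m$ in the first identity and $f(v)=1-v/m$ in the second. This yields
$$\theta=\pi_j\,\mathbb E\frac{c_0+s_j^2}{J+s_j^2}+o(1),\qquad j=0,1.$$
The expectation is bounded away from $1$, so $\eta>\theta$. For $k=2$ we have $J=1+c_0$, and the same identity proves (iv).

**Part (iii): growth rates.** Let $\eta\le\theta$. We have shown that $s_1\to\infty$, so $s_1\sim bm$. Dominated convergence gives
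$$\Gamma(s_1)\sim1/s_1,\qquad\mathbb E_1[aJ]\sim\mathbb EJ/s_1^2.$$
The domination comes from $s_1a|Y|\le1+b|\zeta|$ and $s_1^2a\le2+2b^2\zeta^2$ on the minority group. By (14), $s_0=O(1/s_1)$. Since $aY^2=1-aJ$, the equation $\mathbb E[aY^2]=\theta$ becomes
$$\theta-\eta=(1-\eta)\mathbb E_0[aY^2]-\eta\,\mathbb E_1[aJ].\tag{15}$$

If $\eta<\theta$, then (15) gives $s_0^2+b^2\ge\theta-\eta$. So $b\asymp1$ and $s_1^2\asymp m^2$.

If $\eta=\theta$, then (15) gives $\mathbb E_0[aY^2]\to0$, so $b\to0$. It follows that
$$(1-\eta)\mathbb EJ^{-1}\to1-k\theta,\qquad\Gamma(s_0)\sim s_0\,\mathbb EJ^{-1},\qquad\mathbb E_0[aY^2]\sim(s_0^2+b^2)\,\mathbb EJ^{-1}.$$
Equations (14) and (15) now give $s_0s_1\to c_0$ and $(s_0^2+b^2)s_1^2=c_0\mathbb EJ+o(1)$. Hence
$$b^2s_1^2=c_0(\mathbb EJ-c_0)+o(1)\asymp1.$$
Since $s_1\sim bm$, we get $s_1^2\asymp m$.

In all cases, the bound on $b$ follows from $b=(s_0+s_1)/m$. ∎

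### B.2 Safe Group Fractions

*Proof of Theorem 3.* The constants in (11) are uniform for $\nu_z\le1/(2p_S)$, so $H=O(\nu_z)$. As $\nu_z\to0$, we therefore have $a\to1$ and $W\to0$. Also $B^\top\psi$ tends to $\Pi w$, where $\Pi$ is the ordinary $L^2(\mathcal D(\eta_u))$ projection onto the span of $\psi$. Thus
$$\Delta_0=\mathbb E_t\big[w^\top Gw-(\Pi w)^\top G(\Pi w)\big].$$

**Sufficiency.** If $\eta_t=\eta_u$, the Pythagorean theorem gives
$$\Delta_0=\mathbb E_u[(w-\Pi w)^\top G(w-\Pi w)].$$
This vanishes exactly when $\operatorname{range}(T)\subseteq\operatorname{range}(S)$.

Suppose $\eta_\ell=\eta_u=1/2$. The reflection $\xi\mapsto\mu_\xi-\xi$ swaps the groups, preserves both training laws, and acts linearly on $w$ and $\psi$. By uniqueness in (1), each risk is the same on the two groups. So $\Delta_0$ equals its value at $\eta_t=1/2$, which the first case covers.

**Necessity.** Suppose $\eta_t\ne\eta_u$ and $\eta_\ell+\eta_u<1$. Take $\sigma_\xi=1$, $p_S=p_T$ and $p=p_T+1$. Let $T$ and $S$ have first columns $u_1,u_2$ with $u_1^\top u_2=\varrho\in(0,1)$. Let their other columns coincide and be orthogonal to $u_1,u_2$. Choose $\mu_\xi\in\operatorname{span}(u_1,u_2)$ with $u_1^\top\mu_\xi=m$ and $u_2^\top\mu_\xi=m+\varepsilon$.

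The two unshared features are $v=gm+\zeta$ and $g(m+\varepsilon)+\tilde\zeta$, where the noises have correlation $\varrho$. For fixed $m$ and $\varepsilon$, the gain is a polynomial in $\varrho$. So it suffices to make it negative for the limiting joint law with $\varrho=1$.

Under that law the student observes $v+\varepsilon g$, so $\Pi v=v+\varepsilon(g-\Pi g)$. At $\varepsilon=0$, with $\omega=\eta_u(1-\eta_u)$,
$$g-\Pi g=\frac{g-\eta_u-\omega m\zeta}{1+\omega m^2}.$$
The student reproduces all other teacher coordinates exactly. Hence
$$\Delta_0=b^2\,\mathbb E_t\big[(v-v_0)^2-(\Pi v-v_0)^2\big]=-2\varepsilon b^2\,\frac{(\eta_t-\eta_u)\big(m(1-\eta_u)-v_0\big)}{1+\omega m^2}+O(\varepsilon^2).$$
By Lemma 3(ii), $m(1-\eta_u)-v_0=m(1-\eta_u-\eta_\ell+o(1))>0$ for small $m$. Fix such an $m$. A small $\varepsilon$ with the sign of $\eta_t-\eta_u$ makes the gain negative. ∎

### B.3 Well-separated Groups

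*Proof of Theorem 4.* Lemma 3 and (13) give $R_T\asymp\lambda^{e_T}$, $\Lambda_S\asymp\lambda^{e_S}$, and the limit (3). It remains to analyze $R_S$.

Below, $U,Y,\zeta,\zeta',a,b$ refer to the student, and teacher quantities carry an index $T$. We use $U$ as the student's feature vector, so that $H=I$. For a scalar random variable $f$, define
$$\Pi f=\nu_z^{-1}U^\top\mathbb E_u[aUf],\qquad M[f]=\mathbb E_u[a^2fUU^\top].$$
By (12), $\Pi$ fixes the span of $U$. Let $W_f$ solve
$$\nu_zW_f=M[(f-\Pi f)^2]+M[U^\top W_fU].$$
As in Lemma 2, the linear map $M[(f-\Pi f)^2]\mapsto W_f$ preserves order. By (12), it sends $M[1]$ to $I$.

Let $f_0,\dots,f_{p_T-1}$ be the coordinates of $U_T$. Linearity of (2) gives
$$R_T=\sum_j\mathbb E_tf_j^2,\qquad R_S=\sum_j\mathbb E_t\big[(\Pi f_j)^2+U^\top W_{f_j}U\big].\tag{16}$$

**Decomposing the teacher.** The constant $f_0$ contributes equally to both risks. The ratio $\vartheta=\|\mu_T\|/\|\mu_S\|$ is fixed, and $v_T=\vartheta v+(\zeta_T-\vartheta\zeta)$. Projecting Gaussian variables onto $\zeta'$ therefore gives
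$$f_1=l_1+b_TX_1,\qquad f_j=\sqrt{c_{2,T}}\,(l_j+X_j)\quad(j\ge2).$$
Here $l_1$ lies in the span of $U$, and $l_j$ is linear in $\zeta'$ for $j\ge2$. Each $X_j$ has the form $\varrho_j\zeta+\zeta_j''$, where $\zeta_j''$ is a centered Gaussian independent of $(g,\zeta,\zeta')$. Neither $\varrho_j$ nor $\operatorname{Var}\zeta_j''$ depends on $\lambda$.

Since $\zeta'$ has dimension $p_S-2$, we have $\sum_{j\ge2}\operatorname{Var}X_j\ge p_T-p_S$. Moreover, $\operatorname{Var}\zeta_j''>0$ for some $j\ge2$. Otherwise the space $\operatorname{range}(T)\cap\mu_\xi^\perp$, of dimension $p_T-2$, would lie in $\operatorname{range}(S)\cap\mu_\xi^\perp$, of dimension $p_S-2$.

**Fitting one noise coordinate.** Let $X=\varrho\zeta+\zeta''$ be one of the $X_j$. Gaussian integration by parts gives
$$\mathbb E_u[\zeta F(U)]=b\,\mathbb E_u[\partial_YF],\qquad\mathbb E_u[(\zeta^2-1)F(U)]=b^2\,\mathbb E_u[\partial_Y^2F].$$
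The functions $aU$, $a^2U^{\otimes2}$ and $a^2U^{\otimes3}$ of $U$ have bounded first and second derivatives, and $a^2\|U\|^4\le1$. It follows that
$$\Pi X=l^\top U\qquad\text{with}\qquad\|l\|=O(b).\tag{17}$$
The same identities show that $M[X^2]-\operatorname{Var}(X)M[1]$, $M[X\,\Pi X]$ and $M[(\Pi X)^2]$ all have norm $O(b^2)$. Hence
$$M[(X-\Pi X)^2]=\operatorname{Var}(X)\,M[1]+O(b^2).\tag{18}$$
Independence of $\zeta''$ also gives $M[(X-\Pi X)^2]\succeq\operatorname{Var}(\zeta'')M[1]$.

On the majority group, $U$ is a linear image of $(1,\zeta,\zeta')$. By Lemma 3, this linear map has norm $O(1)$ and its inverse has norm $O(1/b)$. So $M[1]\succeq cb^2I$, and the error in (18) is at most $CM[1]$. By order preservation, in every phase,
$$\operatorname{Var}(\zeta'')\,I\preceq W_X\preceq CI.\tag{19}$$

**Parts (a) and (b).** By (17) and (19), both $\mathbb E_t(f_j-\Pi f_j)^2$ and $\mathbb E_tU^\top W_{f_j}U$ are $O(\Lambda_S)$. The latter is at least $c\Lambda_S$ for some $j\ge2$, because $c_{2,T}\ge\gamma_z$. Equation (16) and Cauchy–Schwarz give
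$$R_S\ge c\Lambda_S,\qquad|R_S-R_T|\le C\big(\sqrt{R_T\Lambda_S}+\Lambda_S\big).$$
Together with $R_T\asymp\lambda^{e_T}$ and $\Lambda_S\asymp\lambda^{e_S}$, these bounds prove (a) and (b).

**Part (c).** Now $e_S=0$, so $b=O(1/\lambda)$ and $\mathbb E_u\|U\|^2=O(1)$. For a unit vector $x$, Cauchy–Schwarz and (12) give
$$\nu_z^2\le x^\top M[1]x\cdot\mathbb E_u(x^\top U)^2.$$
Thus $M[1]\succeq cI$, and (18) yields $W_X=\operatorname{Var}(X)I+O(\lambda^{-2})$.

For $j\ge2$, the variables $l_j$ and $X_j$ are independent and centered. By (16) and (17), $f_j$ contributes
$$c_{2,T}\operatorname{Var}(X_j)(1-\Lambda_S)+O(1/\lambda)$$
to the gain. The contribution of $f_1$ is
$$2b_T\,\mathbb E_t[f_1(X_1-\Pi X_1)]+O(b_T^2)=O\big(b_T^2+b_T\sqrt{R_T}/\lambda\big)=O(\lambda^{e_T-2}),$$
where we used $\mathbb E_t[f_1X_1]=b_T\operatorname{Cov}(\zeta_T,X_1)$. This is $O(1/\lambda)$, since $e_T\le1$.

Summing over $j$ proves (c), with $\kappa=c_{2,T}\sum_{j\ge2}\operatorname{Var}X_j$. ∎
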